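\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{mTh}{Main Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{keyLem}{Key-Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\sH{\mathscr{H}}
\def\sV{\mathscr{V}}
\def\fF{\mathfrak{F}}
\def\fM{\mathfrak{M}}
\def\fS{\mathfrak{S}}
\def\cB{\mathcal{B}}
\def\cK{\mathcal{K}}
\def\eps{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\proj}{proj}

\begin{document}
\begin{center}
\textbf{\Large Open-Loop Temperature Control of\\[0.5ex] Kobayashi--Warren--Carter Type Systems:\\[0.75ex] Sub-Markov Operators and Reachable Orientations}
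\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent
{\bf Abstract.}
We study what a distributed temperature control can do, by itself, to the orientation field in a Kobayashi--Warren--Carter type model of grain boundary motion. The model has dimension $2$, $3$ or $4$, viscosity $\nu>0$, a prescribed mobility, a non-constant weight and a Dirichlet condition for the orientation. All approximations are in $L^2$. With unconstrained temperature, every doubly sub-Markov operator, and no other bounded linear operator, can be approximated in arbitrarily short time, by one control that serves a whole compact set of initial data. This includes all rearrangements preserving the mobility measure. For the autonomous unforced system, started at a stable nondegenerate minimum of the weight with minimal value at most $\nu^2$, temperature amplitudes $O(\nu)$ approximate the same operators on compact sets of uniformly bounded data as $\nu\downarrow0$, in time of order $\nu^{-2}$. Amplitudes $o(\nu)$ have no effect in the limit. For singular diffusion and unconstrained temperature, we characterize the closure of the controlled trajectories by entropy inequalities. In a ball, with unit mobility, no forcing and nonnegative data, we also find the closure of the reachable set at every fixed time.

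\section*{Introduction}

Fix $T>0$ and a bounded connected open set $\Omega\subset\R^N$, $N\in\{2,3,4\}$, with smooth boundary $\Gamma$ and outer normal $n_\Gamma$. Write $Q:=(0,T)\times\Omega$, $\Sigma:=(0,T)\times\Gamma$, and $f_\eps(\xi):=\sqrt{\eps^2+|\xi|^2}$ for $\eps\ge0$ and $\xi\in\R^N$. This paper concerns the following state-system.

\medskip\noindent(S)
\begin{equation}\label{S1}
\begin{cases}
\partial_t\eta-\Delta\eta+g(\eta)+\alpha'(\eta)f_\eps(\nabla\theta)=u\quad\text{in }Q,\\
\nabla\eta\cdot n_\Gamma=0\ \text{ on }\Sigma,\qquad\eta(0)=\eta_0;
\end{cases}
\end{equation}
\begin{equation}\label{S2}
\begin{cases}
\alpha_0(t,x)\partial_t\theta-\dv\bigl(\alpha(\eta)\sigma+\nu^2\nabla\theta\bigr)=v,\quad\sigma\in\partial f_\eps(\nabla\theta)\quad\text{in }Q,\\
\theta=0\ \text{ on }\Sigma,\qquad\theta(0)=\theta_0.
\end{cases}
\end{equation}
It is the version of the Kobayashi--Warren--Carter model \cite{KWC} studied by Antil, Kubota, Shirakawa and Yamazaki \cite{AKSY}. The unknown $\theta$ is the lattice orientation of a polycrystal, and $\eta$ measures its degree of order. We call $\alpha$ the \emph{weight}, $\alpha_0$ the \emph{mobility} and $\nu$ the \emph{viscosity}. The case $\eps=0$, called singular, is the one that produces facets.

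The term $u$ represents the temperature. Unlike $v$, it reaches the orientation only through the coefficient $\alpha(\eta)$ of a dissipative equation. Earlier work on the control of (S) provides:
\begin{description}
\item[\textmd{~~$\sharp\,1$)}] existence, parameter dependence and necessary conditions for optimal pairs $[u,v]$, in one dimension \cite{AKSY1}, and in dimensions $2$--$4$ under temperature constraints \cite{AKSY};
\item[\textmd{~~$\sharp\,2$)}] the corresponding theory for a pseudo-parabolic system with state-dependent mobility \cite{AMS}.
\end{description}
These results describe a best control, but they do not say how close to a target it can come. Moreover, the control depends on the initial microstructure, which one would not expect to know in detail. We therefore ask:
\begin{description}
\item[\textmd{~~$\sharp\,3$)}] which changes of orientation can be produced by $u$ alone, whether $u$ can be chosen without knowing $\theta_0$, and how large $u$ has to be.
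\end{description}
One might expect that the temperature can only speed up or slow down the smoothing of $\theta$. We show that it can also rearrange $\theta$ with arbitrarily small loss. The results below assume that $\alpha$ is not constant, and all approximations are in $L^2$. The temperature is unconstrained, except in Main Theorem~\ref{mt2} and in (III-B).

\begin{description}
\item[Main Theorem \ref{mt1} (One control for many microstructures).] Let $P$ be a doubly sub-Markov operator for the measure $\alpha_0(0,x)\,dx$, for instance composition with a measure-preserving map. In arbitrarily short time, one temperature steers every $\theta_0$ of a given compact set close to $P\theta_0$. No other bounded linear operator has this property. For a single datum, majorization is the only short-time obstruction.

\item[Main Theorem \ref{mt2} (Sharp order of the temperature amplitude).] Suppose that $\alpha_0=\alpha_0(x)$, $v=0$, $\eta_0=0$, $\inf g'>0$, $\alpha''(0)>0$ and $\alpha(0)\le\nu^2$. As $\nu\downarrow0$, the same operators are approximated on compact sets of uniformly bounded data with $|u-g(0)|=O(\nu)$, in time of order $\nu^{-2}$. This part also allows a nondegenerate state-dependent mobility. For (S) itself, temperatures with $|u-g(0)|=o(\nu)$ have no effect in the limit.

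\item[Main Theorem \ref{mt3} (Controlled trajectories).] For $\eps=0$, a function is a limit of controlled orientations in $L^2(Q)$ exactly when it lies in the energy class and satisfies a family of scalar entropy inequalities. This gives the limit of the optimal values of \cite{AKSY} when only $\theta$ is tracked and the temperature becomes cheap.

\item[Main Theorem \ref{mt4} (Reachable set at a fixed time).] Let $\Omega$ be a ball, $\eps=0$, $\alpha_0\equiv1$, $v=0$ and $\theta_0\ge0$. The approximately reachable orientations at time $T$ are exactly the functions majorized by one uncontrolled radial solution.
\end{description}

The basic mechanism is that a short pulse of the weight on a connected set replaces $\theta$ by its mean there. When $N\ge2$, distant regions can be connected by tubes of negligible volume, and many such averagings, arranged as a countercurrent exchanger, swap the contents of two regions.

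Several ingredients have precedents. That repeated averaging can exchange two reservoirs almost reversibly is known in thermodynamics \cite{MP} and plasma physics \cite{KF}; see also \cite{Kom} on products of conditional expectations. Thin highly conducting fibres produce nonlocal couplings in elliptic homogenization \cite{CS}. The fast oscillations in Main Theorem~\ref{mt2} follow the principle of vibrational control \cite{Mee}. The proof of Main Theorem~\ref{mt3} combines the duality for barycentric transport costs \cite{GRST} with extremal aiming \cite{KS}. The necessity part of Main Theorem~\ref{mt4} is a symmetrization comparison of classical type \cite{Ban,ATL}, and the new point is its converse. For control by temperature alone in Boussinesq flows see \cite{NR}, and for the approximation of volume-preserving maps by controlled flows see \cite{AK}. Those systems contain a transporting velocity, whereas \eqref{S2} does not.

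Sections 1 and 2 contain notation and auxiliary results. Section 3 states the assumptions and the four Main Theorems, which are proved in Sections 4--7.

\section{Preliminaries}

\noindent\underline{\textbf{\textit{Basic notations.}}}
We put $[r]^+:=\max\{r,0\}$. The Lebesgue measure and the characteristic function of a set $A$ are $|A|$ and $\chi_A$. We use the spaces
\[
H:=L^2(\Omega),\quad V:=H^1(\Omega),\quad V_0:=H_0^1(\Omega),\quad\sH:=L^2(Q),\quad\sV_0:=L^2(0,T;V_0),
\]
with $|w|_{V_0}:=|\nabla w|_{[H]^N}$. The pairing of $V_0^*$ with $V_0$ is $\langle\cdot,\cdot\rangle$, and $e^{t\Delta}$ is the Neumann heat semigroup. The graph $\partial f_\eps$ is monotone, and
\begin{equation}\label{sig}
|\sigma|\le1,\qquad\sigma\cdot\xi\ge f_\eps(\xi)-\eps\ge0\qquad\text{for }\sigma\in\partial f_\eps(\xi).
\end{equation}

\noindent\underline{\textbf{\textit{Notations for the mobility.}}}
Throughout, $\alpha_0$ is positive and Lipschitz on $\overline Q$. For $t\in[0,T]$, set
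\[
dm_t:=\alpha_0(t,x)\,dx,\qquad|w|_t^2:=\int_\Omega w^2\,dm_t .
\]
These norms are uniformly equivalent to $|\cdot|_H$.

\medskip
\noindent\underline{\textbf{\textit{Notations for majorization.}}}
Our class of entropies is
\[
\fF:=\{F\in C^2(\R)\mid F(0)=F'(0)=0,\ 0\le F''\le1\}.
\]
Every $F\in\fF$ satisfies
\begin{equation}\label{Flip}
|F(r)-F(s)|\le(|r|+|s|)|r-s|,\qquad|F'(r)-F'(s)|\le|r-s|.
\end{equation}
For $w,y\in H$, we write $w\prec_ty$ if $\int F(w)\,dm_t\le\int F(y)\,dm_t$ for all $F\in\fF$. This is the Hardy--Littlewood--P\'olya order in the form used in \cite{BC}. We denote by $\fM_t$ the set of \emph{doubly sub-Markov operators}, that is, of bounded linear operators $P$ on $H$ such that
\[
P1\le1,\qquad\text{and}\qquad Pw\ge0,\quad\int_\Omega Pw\,dm_t\le\int_\Omega w\,dm_t\quad\text{for all }w\ge0.
\]

\begin{rem}\label{facts}
We shall use three elementary facts.
\begin{description}
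\item[(Fact 1)] $w\prec_ty$ if and only if $\int[\pm w-k]^+dm_t\le\int[\pm y-k]^+dm_t$ for both signs and all $k\ge0$. This follows from
$F(s)=\int_0^\infty\bigl(F''(k)[s-k]^++F''(-k)[-s-k]^+\bigr)dk$.

\item[(Fact 2)] A bounded linear operator $P$ belongs to $\fM_t$ if and only if $Pw\prec_tw$ for all $w\in H$. In particular, elements of $\fM_t$ are contractions for $|\cdot|_t$. For ``if'', use (Fact 1) with $k=0$, and with $w=1$, $k=1$. For ``only if'', write $F$ as a countable supremum of affine functions which are nonpositive at $0$. This gives $F(Pw)\le PF(w)$ for bounded $w$, and the claim follows by density.

\item[(Fact 3)] There are finite partitions of $\Omega$, each consisting of sets of equal $m_t$-measure, whose conditional expectations $\E_n$ converge strongly to the identity. Indeed, $(\Omega,m_t)$ is isomorphic, modulo null sets, to an interval with Lebesgue measure \cite[Chapter 9]{Bog}, where dyadic partitions have this property.
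\end{description}
\end{rem}

\section{Auxiliary results}

\subsection{The orientation equation with a prescribed weight}

Let $I=[t_1,t_2]\subset[0,T]$. A \emph{weight on $I$} is a function $0\le a\in L^2(I\times\Omega)$. It is \emph{simple} if it takes finitely many values. Given $a$, $v\in L^2(I;H)$ and $y_0\in H$, consider the following problem.
\begin{description}
\item[\textmd{(W)}] Find $y\in L^2(I;V_0)\cap W^{1,2}(I;V_0^*)$ with $y(t_1)=y_0$ such that, for some measurable $\sigma\in\partial f_\eps(\nabla y)$,
\[
\langle\partial_ty,\alpha_0\psi\rangle+\int_\Omega(a\sigma+\nu^2\nabla y)\cdot\nabla\psi\,dx=(v,\psi)_H\quad\text{for all }\psi\in V_0,\text{ a.e. in }I.
\]
\end{description}
We write $S_I^{a,v}y_0:=y(t_2)$.

\begin{lem}\label{lemW}
Problem \emph{(W)} has a unique solution. For $F\in\fF$,
\begin{equation}\label{ent}
\frac d{dt}\int_\Omega F(y)\,dm_t+\int_\Omega F''(y)\bigl(a\sigma\cdot\nabla y+\nu^2|\nabla y|^2\bigr)dx
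=\int_\Omega\bigl(\partial_t\alpha_0F(y)+vF'(y)\bigr)dx.
\end{equation}
There is a constant $C_0$, depending only on $\Omega,T,\alpha_0,\nu$, such that
\begin{equation}\label{en}
\sup_I|y|_H^2+\int_I\!\int_\Omega\bigl(a(f_\eps(\nabla y)-\eps)+|\nabla y|^2\bigr)dxdt\le C_0\bigl(|y_0|_H^2+|v|_{L^2(I;H)}^2\bigr),
\end{equation}
and such that solutions for two sets of data satisfy
\begin{equation}\label{stab}
\sup_I|y-\tilde y|_H+|y-\tilde y|_{L^2(I;V_0)}\le C_0\bigl(|y_0-\tilde y_0|_H+|a-\tilde a|_{L^2(I;H)}+|v-\tilde v|_{L^2(I;H)}\bigr).
\end{equation}
If $v=0$ and $M\ge0$, each of the bounds $y\le M$ and $y\ge-M$ is preserved in time.
\end{lem}

\begin{proof}
For $\eps>0$ the spatial operator is monotone, continuous, coercive and of linear growth from $V_0$ to $V_0^*$. The Galerkin--Minty method \cite[Chapter 2]{Lions} therefore gives a solution. Since
$(\nabla f_\eps(\xi)-\nabla f_{\tilde\eps}(\tilde\xi))\cdot(\xi-\tilde\xi)\ge-2|\eps-\tilde\eps|$,
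these solutions are Cauchy in $C(I;H)\cap L^2(I;V_0)$ as $\eps\downarrow0$. Their limit, with a weak-$*$ limit of the fields $\sigma$, solves the problem for $\eps=0$.

Identity \eqref{ent} results from the test function $F'(y)$, the chain rule being justified by mollification in time. The choice $F(s)=s^2/2$, together with \eqref{sig} and Gronwall's lemma, gives \eqref{en}. An $F$ which vanishes exactly on $(-\infty,M]$, or exactly on $[-M,\infty)$, gives the last assertion. For \eqref{stab}, and hence uniqueness, test the difference of the equations with $y-\tilde y$ and use
\begin{equation}\label{mon}
(a\sigma-\tilde a\tilde\sigma)\cdot\nabla(y-\tilde y)\ge-|a-\tilde a|\,|\nabla(y-\tilde y)|.
\end{equation}
Young's inequality and Gronwall's lemma finish the proof.
\end{proof}

It is essential below that $C_0$ does not depend on the weights.

\subsection{A stable form of the majorization theorem}

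For $w=y$ and $e=0$, the next result is an approximate form of the classical relation between majorization and doubly stochastic operators (cf. \cite{Ryff}). Its proof is a finite-dimensional instance of the duality in \cite{GRST}, adapted to allow loss of mass.

\begin{keyLem}\label{keyHLP}
Let $t\in[0,T]$, $z,w\in H$ and $e\ge0$ satisfy
\begin{equation}\label{almost}
\int_\Omega F(z)\,dm_t\le\int_\Omega F(w)\,dm_t+e\quad\text{for all }F\in\fF.
\end{equation}
Then, for every $y\in H$,
\[
\inf_{P\in\fM_t}|z-Py|_t^2\le|w-y|_t^2+2e.
\]
\end{keyLem}

\begin{proof}
By \eqref{Flip}, the functions $\E_nz$ and $\E_nw$ from (Fact 3) satisfy \eqref{almost} with $e+o(1)$. We may thus assume that $z,w,y$ are constant on each of $k$ sets of equal measure. After normalizing this measure to one, we regard them as vectors in $\R^k$. A nonnegative $k\times k$ matrix with row and column sums at most one, composed with the conditional expectation, defines an element of $\fM_t$.

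Let $K$ be the compact convex set of the images of $y$ under such matrices. Let $z^\circ$ be the point of $K$ nearest to $z$, and put $b:=z-z^\circ$. Then $b\cdot\tilde z\le b\cdot z^\circ$ for all $\tilde z\in K$.

Append $k+1$ zeros to each of $y$ and $b$, and sort both lists in nondecreasing order. Call the results $(y_{(i)})$ and $(b_{(i)})$. Their middle entries are both zero. Hence the points $(y_{(i)},b_{(i)})$ lie on a monotone polygonal line through the origin. Extending it horizontally, we obtain a convex function $\Phi:\R\to[0,\infty)$ with $\Phi(0)=0$ and $b_{(i)}\in\partial\Phi(y_{(i)})$. Its conjugate satisfies $\Phi^*(0)=0$. The sorting matches some entries of $y$ injectively with entries of $b$, and all remaining entries with appended zeros. Therefore $\sum b_{(i)}y_{(i)}=b\cdot\tilde z$ for some $\tilde z\in K$, and
\begin{equation}\label{dual}
\sum_{i=1}^k\bigl(\Phi(y_i)+\Phi^*(b_i)\bigr)=\sum_{i=1}^{2k+1}b_{(i)}y_{(i)}\le b\cdot z^\circ .
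\end{equation}

The Moreau envelope $F(s):=\min_r\{\Phi(r)+\frac12|s-r|^2\}$ is of class $C^{1,1}$, with $F(0)=F'(0)=0$ and $0\le F''\le1$ a.e. It is a pointwise limit of elements of $\fF$, so it satisfies \eqref{almost}. Also $F(s)\ge qs-\frac12q^2-\Phi^*(q)$ for all $q,s\in\R$. Using \eqref{dual}, we obtain
\begin{align*}
\tfrac12|b|^2=b\cdot z-\tfrac12|b|^2-b\cdot z^\circ
&\le\sum_i\bigl(F(z_i)-\Phi(y_i)\bigr)\\
&\le\sum_i\bigl(F(w_i)-\Phi(y_i)\bigr)+e\le\tfrac12|w-y|^2+e.\qedhere
\end{align*}
\end{proof}

\section{Main Theorems}

The standing assumptions are those of \cite{AKSY}, together with the requirement that the two equations be coupled.
\begin{description}
\item[\textmd{(A1)}] $\nu>0$, $\eps\ge0$, and $\alpha_0$ is positive and Lipschitz on $\overline Q$.
\item[\textmd{(A2)}] $g\in C^1(\R)$ is Lipschitz and has a nonnegative primitive. Moreover, $\liminf_{s\to-\infty}g(s)=-\infty$ and $\limsup_{s\to\infty}g(s)=\infty$.
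\item[\textmd{(A3)}] $\alpha\in C^2(\R)$ is convex, $\alpha$ and $\alpha\alpha'$ are Lipschitz, $\alpha'(0)=0$, and $\alpha_*:=\alpha(0)>0$.
\item[\textmd{(A4)}] $\alpha$ is not constant.
\end{description}
By (A3) and (A4), the range of $\alpha$ is $[\alpha_*,\infty)$. Without (A4), $\theta$ does not depend on $u$.

\begin{prop}[{\cite[Main Theorem 1 (I-A)]{AKSY}}]\label{wp}
Assume \emph{(A1)--(A3)}. For $[\eta_0,\theta_0]\in V\times V_0$ and $u,v\in\sH$, the system \emph{(S)} has a unique solution with
\begin{equation}\label{reg}
\begin{cases}
\eta\in W^{1,2}(0,T;H)\cap L^\infty(0,T;V)\cap L^2(0,T;H^2(\Omega)),\\
\theta\in W^{1,2}(0,T;H)\cap L^\infty(0,T;V_0).
\end{cases}
\end{equation}
\end{prop}

In \cite{AKSY}, \eqref{S2} is written as a variational inequality. The chain rule for the subdifferential of the continuous convex functional $\psi\in\sV_0\mapsto\int_Q\alpha(\eta)f_\eps(\nabla\psi)$ provides the field $\sigma$. Thus $\theta$ solves (W) with $a=\alpha(\eta)$. When the other data are fixed, we denote the solution by $[\eta^u,\theta^u]$.

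\begin{mTh}\label{mt1}
Assume \emph{(A1)--(A4)} and fix $v\in\sH$.
\begin{description}
\item[\textmd{(I-A)}] Let $P\in\fM_0$, $\xi\in H$ and $\rho>0$, and let $\cB\subset V\times V_0$ be relatively compact in $[H]^2$. For every sufficiently small $\tau>0$, there is one temperature $u\in C([0,\tau]\times\overline\Omega)$ such that
\[
|\eta(\tau)-\eta_0-\xi|_H+|\theta(\tau)-P\theta_0|_H\le\rho\quad\text{for all }[\eta_0,\theta_0]\in\cB.
\]
\item[\textmd{(I-B)}] Fix $[\eta_0,\theta_0]\in V\times V_0$ and $[\eta_1,\theta_1]\in[H]^2$. There are $\tau_n\downarrow0$ and $u_n\in\sH$ with $[\eta^{u_n}(\tau_n),\theta^{u_n}(\tau_n)]\to[\eta_1,\theta_1]$ in $[H]^2$ if and only if $\theta_1\prec_0\theta_0$.
\item[\textmd{(I-C)}] If a bounded linear operator $P$ on $H$ satisfies the conclusion of \emph{(I-A)} with $\xi=0$, for every singleton $\cB$ and every $\rho>0$, then $P\in\fM_0$.
\end{description}
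\end{mTh}

\begin{rem}
In (I-A), $\cB$ may be any ball of $V\times V_0$, and one may take $Pw=w\circ X$ for any $m_0$-preserving map $X:\Omega\to\Omega$. For example, when $\alpha_0$ is constant, one temperature approximately exchanges the microstructures in two disjoint congruent cubes and leaves the rest almost unchanged.
\end{rem}

The second theorem concerns temperature constraints. Here $\nu$ and $\alpha_*$ are parameters, the time horizon is free, and we add the following assumption.
\begin{description}
\item[\textmd{(A5)}] $\alpha_0=\alpha_0(x)$, $v=0$, $\eta_0=0$, and $g'\ge\gamma$ for a constant $\gamma>0$. The function $\beta:=\alpha-\alpha_*$ is fixed, and $\beta''(0)>0$.
\end{description}
Let $\mu:\R\to(0,\infty)$ be bounded and Lipschitz, with $\inf\mu>0$ and $\mu(0)=1$. We denote by (S)$^\mu$ the system (S) with $\alpha_0$ replaced by $\alpha_0(x)\mu(\eta)$. A solution of (S)$^\mu$ is required to satisfy \eqref{reg} and, as is usual for such mobilities (cf. \cite{SWY}), $|\theta|\le|\theta_0|_{L^\infty(\Omega)}$. For $\mu\equiv1$ this is the solution of Proposition~\ref{wp}. For other $\mu$ we make a statement about every solution, and do not address existence or uniqueness.

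\begin{mTh}\label{mt2}
Assume \emph{(A1)--(A5)}.
\begin{description}
\item[\textmd{(II-A)}] Let $P\in\fM_0$ and $\rho>0$. Let $\cB\subset V_0$ be bounded in $L^\infty(\Omega)$ and relatively compact in $H$. There are $\tau,L,\nu_0>0$ with the following property. For each $\nu\in(0,\nu_0]$, there is a continuous temperature with
\[
|u-g(0)|\le L\nu\quad\text{on }[0,\tau/\nu^2]\times\overline\Omega
\]
such that, for all $\alpha_*\in(0,\nu^2]$ and all $\theta_0\in\cB$, every solution of \emph{(S)}$^\mu$ satisfies
\[
|\eta|\le L\nu\quad\text{and}\quad|\theta(\tau/\nu^2)-P\theta_0|_H\le\rho.
\]
\item[\textmd{(II-B)}] Let $\mu\equiv1$ and $\theta_0\in V_0$, and let $\theta^\flat$ be the orientation for the constant temperature $g(0)$. If $|u-g(0)|\le\lambda\le1$ a.e. in $Q$, then
\[
\sup_{0\le t\le T}|\theta^u(t)-\theta^\flat(t)|_H\le C(\lambda/\nu)^2,
\]
where $C$ depends only on $\Omega,\alpha_0,\beta,\gamma$.
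\end{description}
\end{mTh}

\begin{rem}
The bound $L\nu$ on the temperature cannot be replaced by $o(\nu)$, however long one waits. Indeed, $\theta^\flat$ decreases $\int_\Omega(\alpha_*f_\eps(\nabla\theta)+\frac{\nu^2}2|\nabla\theta|^2)\,dx$. For $\alpha_*\le\nu^2$ it therefore stays in a compact subset of $H$ independent of $\nu$. On the other hand, $\{P\theta_0\mid P\in\fM_0\}$ contains all functions $\chi_A\theta_0$, so it is not relatively compact unless $\theta_0=0$.
\end{rem}

For the third theorem, let $\mathscr E(\theta_0,v)$ be the set of all $\theta\in L^\infty(0,T;H)\cap\sV_0$ such that
\begin{multline}\label{EI}
-\int_Q\varphi'\alpha_0F(\theta)\,dxdt+\int_Q\varphi F''(\theta)\bigl(\alpha_*|\nabla\theta|+\nu^2|\nabla\theta|^2\bigr)dxdt\\
\le\varphi(0)\int_\Omega F(\theta_0)\,dm_0+\int_Q\varphi\bigl(\partial_t\alpha_0F(\theta)+vF'(\theta)\bigr)dxdt
\end{multline}
for all $F\in\fF$ and all $0\le\varphi\in C_c^1([0,T))$. The test functions depend on time only.

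\begin{mTh}\label{mt3}
Assume \emph{(A1)--(A4)} with $\eps=0$, and fix $[\eta_0,\theta_0]\in V\times V_0$.
\begin{description}
\item[\textmd{(III-A)}] For every $v\in\sH$, the closures in $\sH$ of $\{\theta^u\mid u\in\sH\}$ and of $\{\theta^u\mid u\in C_c^\infty(Q)\}$ both equal $\mathscr E(\theta_0,v)$.
\item[\textmd{(III-B)}] Let $\theta_{\rm ad}\in\sH$ and $M_\theta,M_v\ge0$, and put $\mathcal J(\theta,v):=\frac{M_\theta}2|\theta-\theta_{\rm ad}|_\sH^2+\frac{M_v}2|v|_\sH^2$. For $\kappa>0$, let $j_\kappa$ be the infimum of $\mathcal J(\theta,v)+\frac\kappa2|u|_\sH^2$ over $u,v\in\sH$ with $|u|\le1/\kappa$, where $\theta$ is the orientation for the forcing pair $[u,M_vv]$. Then
\[
\lim_{\kappa\downarrow0}j_\kappa=\inf\{\mathcal J(\theta,v)\mid v\in\sH,\ \theta\in\mathscr E(\theta_0,M_vv)\}.
\]
\end{description}
\end{mTh}

\begin{rem}
After rescaling $u$, the number $j_\kappa$ is the optimal value of the problem (OP)$_0^K$ of \cite{AKSY}, with $M_\eta=0$, $M_u=1/\kappa$ and obstacles $\pm1$. The case $M_v=0$ is control by temperature alone.

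As an example of (III-A), let $\alpha_0\equiv1$ and $v=0$, and add to the equation with constant weight $\alpha_*$ a drift $\mathbf b\cdot\nabla\theta$, with $\mathbf b$ bounded and divergence-free. The drift does not contribute to \eqref{EI}. Hence the temperature can imitate any such stirring of that equation.
\end{rem}

When $\Omega$ is a ball, $w^\star$ denotes the radially nonincreasing rearrangement of $|w|$.

\begin{mTh}\label{mt4}
Assume \emph{(A1)--(A4)}. Let $\Omega$ be a ball, $\eps=0$, $\alpha_0\equiv1$, $v=0$, and $[\eta_0,\theta_0]\in V\times V_0$ with $\theta_0\ge0$. Let $\Theta$ solve \emph{(W)} on $[0,T]$ with the constant weight $\alpha_*$ and initial value $\theta_0^\star$. Then the closure of $\{\theta^u(T)\mid u\in\sH\}$ in $H$ is
\[
\{\theta_1\in H\mid\theta_1\prec_0\Theta(T)\}.
\]
\end{mTh}

\begin{rem}[Scope]
The controls may act on all of $\Omega$, and we do not estimate their cost in terms of $\rho$. As in \cite{AKSY}, no constraint is imposed on $\eta$, and our controls need not keep it in $[0,1]$. The condition $N\ge2$ is used in Step 1 of Key-Lemma~\ref{keyDense}. The condition $N\le4$ is used only to quote Proposition~\ref{wp}.
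\end{rem}

\section{Proof of Main Theorem \ref{mt1}}

Fix $t_*\in[0,T)$ and write $m:=m_{t_*}$. A \emph{zone} is a nonempty bounded connected open set $D\subset\R^N$ with $|\partial D|=0$, which is either \emph{interior} ($\overline D\subset\Omega$) or \emph{exiting} ($D$ meets both $\Omega$ and $\R^N\setminus\overline\Omega$). For $w\in H$, let $G_Dw$ equal $w$ on $\Omega\setminus D$. On $D\cap\Omega$, let it equal the $m$-mean of $w$ over $D$ if $D$ is interior, and $0$ if $D$ is exiting. Then $G_D$ is an orthogonal projection in $L^2(m)$.

\begin{keyLem}\label{keyDense}
Every $P\in\fM_{t_*}$ is a strong limit of finite products of operators $G_D$.
\end{keyLem}

\begin{proof}
On the contractions of $L^2(m)$, the strong topology is metrizable and multiplication is jointly continuous. The strong closure $\fS$ of the finite products is therefore closed under multiplication.

\emph{Step 1: arbitrary sets.} Let $A\subset\Omega$ be measurable with $m(A)>0$. Let $E_A$ replace a function on $A$ by its $m$-mean over $A$, and let $Z_Aw:=\chi_{\Omega\setminus A}w$. Approximate $A$ in measure by a finite union of open balls compactly contained in $\Omega$, and join the balls by thin neighbourhoods of polygonal arcs in $\Omega$. Since $N\ge2$, these tubes can have arbitrarily small volume. We obtain interior zones $D_n$ with $m(D_n\triangle A)\to0$, so that $G_{D_n}\to E_A$ strongly. Adding a thin tube that leads out of $\overline\Omega$ gives exiting zones whose projections converge to $Z_A$. Thus $E_A,Z_A\in\fS$.

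\emph{Step 2: exchange} (the countercurrent scheme, cf. \cite{MP}). Let $A,B$ be disjoint with $m(A)=m(B)>0$. Let $X_{A,B}w$ equal the mean of $w$ over $B$ on $A$, the mean of $w$ over $A$ on $B$, and $w$ elsewhere. We claim that $X_{A,B}\in\fS$.

Divide $A$ and $B$ into sets $A_1,\dots,A_n$ and $B_1,\dots,B_n$ of equal measure. Let $\Pi_n\in\fS$ apply the operators $E_{A_i\cup B_j}$ one after another, in the lexicographic order of $(i,j)$. It fixes $\chi_{A\cup B}$ and every function vanishing on $A\cup B$. To prove $\Pi_nE_AE_B\to X_{A,B}$, it therefore suffices to show that $\Pi_n\chi_A\to\chi_B$.

Starting from $\chi_A$, let $x_{i,j}$ be the value on $A_i\cup B_j$ just after the step $(i,j)$. Then
\[
x_{i,j}=\tfrac12(x_{i,j-1}+x_{i-1,j}),\qquad x_{i,0}=1,\quad x_{0,j}=0\qquad(1\le i,j\le n).
\]
So $x_{i,j}$ is the probability of at least $j$ heads in $i+j-1$ tosses of a fair coin. The final value on $A_i$ is $x_{i,n}$, and Chebyshev's inequality gives
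\[
\frac1n\sum_{i=1}^nx_{i,n}\le\frac1n\sum_{i=1}^n\min\Bigl\{1,\frac{2n}{(n-i+1)^2}\Bigr\}\le\frac C{\sqrt n}.
\]
The function $\Pi_n\chi_A$ takes values in $[0,1]$, vanishes outside $A\cup B$, and has integral $m(B)$. Hence it converges to $\chi_B$ in $H$.

\emph{Step 3: general operators.} Let $A_1,\dots,A_k$ be a partition of $\Omega$ into sets of equal measure, and put $\E:=E_{A_1}\cdots E_{A_k}\in\fS$. Write $\E P\chi_{A_j}=\sum_ip_{ij}\chi_{A_i}$. The matrix $(p_{ij})$ is nonnegative, with row and column sums at most one.

Divide each $A_j$ into $q$ cells of equal measure. By the bounds on these sums, there is an injective map from a subset of the cells into the cells which, for all $i,j$, sends exactly $\lfloor qp_{ij}\rfloor$ cells of $A_j$ into $A_i$. Extend it to a permutation of all cells. Now apply $\E$; set the function to zero on the cells outside the original subset; carry out the permutation by the exchanges of Step 2; and apply $\E$ again. This element of $\fS$ is $\E$ followed by the matrix $(\lfloor qp_{ij}\rfloor/q)$. Letting $q\to\infty$ gives $\E P\E\in\fS$. By (Fact 3), $P\in\fS$.
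\end{proof}

\begin{keyLem}\label{keyPulse}
Let $D$ be a zone, and let $I_n=[s_n,t_n]\subset[0,T]$ satisfy $\tau_n:=t_n-s_n>0$ and $s_n,t_n\to t_*$. Put $a_n:=\tau_n^{-2}\chi_D$. Then $S_{I_n}^{a_n,0}w\to G_Dw$ in $H$ for every $w\in H$.
\end{keyLem}

\begin{proof}
By \eqref{stab} and density, we may assume $|w|\le M$. The solutions $y_n$ then satisfy $|y_n|\le M$. Let $H_D$ be the range of $G_D$. The space $V_0\cap H_D$ contains $C_c^\infty(\Omega\setminus\overline D)$ and, for an interior zone, a cut-off function equal to $1$ on $D$. Since $|\partial D|=0$, it is dense in $H_D$.

By \eqref{en}, there are times $r_n\in I_n$ with $y_n(r_n)\in V_0$ and
$\int_{D\cap\Omega}(f_\eps(\nabla y_n(r_n))-\eps)\,dx\le C\tau_n$.
Jensen's inequality gives
\begin{equation}\label{flat}
\int_{D\cap\Omega}|\nabla y_n(r_n)|\,dx\to0.
\end{equation}
We first prove that $y_n(r_n)\to G_Dw$.

For $\psi\in V_0\cap H_D$ we have $a_n\nabla\psi=0$. By (W) and \eqref{en}, the integral $\int y_n\psi\,dm_t$ varies by $O(\sqrt{\tau_n})$ over $I_n$. By density,
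\begin{equation}\label{weakD}
\int_\Omega(y_n(r_n)-w)\psi\,dm\to0\quad\text{for all }\psi\in H_D.
\end{equation}
Next take $\phi\in C_c^\infty(\Omega\setminus\overline D)$ and test with $\phi^2y_n$. This gives
\[
\frac12\frac d{dt}|\phi y_n|_t^2\le\int_\Omega\Bigl(\nu^2|\nabla\phi|^2+\frac12|\partial_t\alpha_0|\phi^2\Bigr)y_n^2\,dx\le C_\phi,
\]
so $\limsup|\phi y_n(r_n)|_{t_*}\le|\phi w|_{t_*}$. By \eqref{weakD}, $\phi y_n(r_n)\to\phi w$ weakly, and hence strongly. The bound $M$ now yields $y_n(r_n)\to w$ in $L^2(\Omega\setminus D)$.

Extend $y_n(r_n)$ by zero outside $\Omega$. By \eqref{flat}, Poincar\'e's inequality on balls, the connectedness of $D$ and the bound $M$, every subsequence has a further subsequence converging in $L^2(D)$ to a constant. This constant is $0$ for an exiting zone. For an interior zone it is the mean of $w$, by \eqref{weakD} with $\psi=\chi_D$. Thus $y_n(r_n)\to G_Dw$.

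Finally, let $\psi\in V_0\cap H_D$ and test with $y_n-\psi$ on $(r_n,t_n)$. The term containing $a_n$ is nonnegative, so
\[
|y_n(t_n)-\psi|_{t_n}^2\le|y_n(r_n)-\psi|_{r_n}^2+C_\psi\tau_n.
\]
Let $n\to\infty$, and then let $\psi\to G_Dw$ in $H$.
\end{proof}

\begin{cor}\label{corP}
Let $t_*\in[0,T)$, $P\in\fM_{t_*}$ and $\rho>0$, and let $\mathcal C\subset H$ be compact. For every sufficiently small $\tau>0$, there is a simple weight $a$ on $I=[t_*,t_*+\tau]$ such that $|S_I^{a,0}w-Pw|_H\le\rho$ for all $w\in\mathcal C$.
\end{cor}

\begin{proof}
Pointwise convergence of uniformly Lipschitz maps is uniform on compact sets and is preserved by composition. By Key-Lemma~\ref{keyDense}, some product $G_{D_l}\cdots G_{D_1}$ is within $\rho/2$ of $P$ on $\mathcal C$. Divide $I$ into $l$ equal intervals, and put $a:=(l/\tau)^2\chi_{D_i}$ on the $i$-th one. By Key-Lemma~\ref{keyPulse} and \eqref{stab}, $S_I^{a,0}$ converges to this product uniformly on $\mathcal C$ as $\tau\downarrow0$.
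\end{proof}

\begin{proof}[\bf Proof of Main Theorem \ref{mt1} (I-A)]
We may assume $\xi\in C_c^\infty(\Omega)$. For small $\tau$, Corollary~\ref{corP} gives a simple weight $a$ on $I=[0,\tau]$ with $|S_I^{a,0}\theta_0-P\theta_0|_H\le\rho/2$ for all $[\eta_0,\theta_0]\in\cB$. Choose a simple function $\eta^\sharp$ with $\alpha(\eta^\sharp)=\alpha_*+a$, and $\phi\in C_c^\infty((0,\tau)\times\Omega)$ with $|\phi-\eta^\sharp|_{L^2(I;H)}\le\sqrt\tau$. Define
\[
\bar\eta:=\phi+\frac t\tau\xi,\qquad u:=\partial_t\bar\eta-\Delta\bar\eta+g(\bar\eta).
\]
This temperature is the same for all data in $\cB$.

The difference $r:=\eta-\bar\eta$ satisfies the Neumann condition, $r(0)=\eta_0$, and
\[
|\partial_tr-\Delta r|\le\Lip(g)|r|+\Lip(\alpha)(\eps+|\nabla\theta|).
\]
By \eqref{en} and Gronwall's lemma, $r$ is bounded in $C(I;H)$ and $\partial_tr-\Delta r$ is bounded in $L^2(I;H)$, uniformly in $\tau$ and in the data. Duhamel's formula gives
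\[
|\eta(\tau)-\xi-e^{\tau\Delta}\eta_0|_H\le C\sqrt\tau.
\]
By compactness, $e^{\tau\Delta}\eta_0\to\eta_0$ uniformly on $\cB$. Moreover,
\[
|\alpha(\eta)-a|\le\alpha_*+\Lip(\alpha)\bigl(|r|+|\xi|+|\phi-\eta^\sharp|\bigr),
\]
so $|\alpha(\eta)-a|_{L^2(I;H)}\le C\sqrt\tau$. By \eqref{stab},
\[
|\theta(\tau)-S_I^{a,0}\theta_0|_H\le C\bigl(\sqrt\tau+|v|_{L^2(I;H)}\bigr).
\]
The assertion follows for all small $\tau$.
\end{proof}

\begin{proof}[\bf Proof of Main Theorem \ref{mt1} (I-B) and (I-C)]
By \eqref{ent} and \eqref{en},
\[
\int_\Omega F(\theta^u(\tau))\,dm_\tau\le\int_\Omega F(\theta_0)\,dm_0+C\sqrt\tau\qquad(F\in\fF),
\]
with $C$ independent of $u$. This proves the necessity in (I-B). Conversely, let $\theta_1\prec_0\theta_0$. Key-Lemma~\ref{keyHLP}, with $w=y=\theta_0$ and $e=0$, shows that $\theta_1$ is a limit of functions $P\theta_0$ with $P\in\fM_0$. Now apply (I-A) with $\xi=\eta_1-\eta_0$.

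In the situation of (I-C), part (I-B) gives $Pw\prec_0w$ for $w\in V_0$, and by continuity for all $w\in H$. So $P\in\fM_0$ by (Fact 2).
\end{proof}

\section{Proof of Main Theorem \ref{mt2}}

Over long times, the term $\alpha'(\eta)f_\eps(\nabla\theta)$ in \eqref{S1} is no longer negligible. It cannot be cancelled by the temperature, because $\theta$ is unknown. We therefore let $\eta$ alternate rapidly in sign. To leading order this term is odd in $\eta$ and averages out, while the weight is even in $\eta$ and persists.

\begin{proof}[\bf Proof of Main Theorem \ref{mt2} (II-A)]
\emph{Step 1: the temperature.} In this proof, (W) is used with viscosity $1$ and $v=0$, and $C_0$ is the corresponding constant for $T=1$. For $\tau\le1$, put $Q_\tau:=(0,\tau)\times\Omega$, denote the norm of $L^2(Q_\tau)$ by $\|\cdot\|$, and write $\widehat S^a$ for the solution map on $[0,\tau]$.

By Corollary~\ref{corP}, there are $\tau$ and a simple weight $a^\sharp$ with
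\begin{equation}\label{ch1}
C_0|Q_\tau|^{1/2}\le\rho/8,\qquad|\widehat S^{a^\sharp}\theta_0-P\theta_0|_H\le\rho/4\quad\text{for all }\theta_0\in\cB.
\end{equation}
Choose $\phi\in C_c^\infty(Q_\tau)$, and then a smooth $1$-periodic function $p$ of mean zero with $|p|\le1$, such that $\bar a:=\frac12\beta''(0)\phi^2$ satisfies
\begin{equation}\label{ch2}
C_0\|\bar a-a^\sharp\|\le\rho/8,\qquad C_0\|\bar a\|\,|1-p^2|_{L^2(0,1)}\le\rho/8.
\end{equation}
For a frequency $\omega\ge1$ and $\nu\le1$, define
\[
\bar\eta(t,x):=\nu\,\phi(\nu^2t,x)\,p(\omega t),\qquad u:=\partial_t\bar\eta-\Delta\bar\eta+g(\bar\eta).
\]
Then $|u-g(0)|\le C\omega\nu$. Step 2 shows that $|\eta|\le2M\nu$ for every solution, where $M:=\max|\phi|$.

It remains to prove the estimate for $\theta$ with some fixed $\omega$ and all small $\nu$. Suppose that this fails. Then, for $\omega_n:=n$, there are $\nu_n\le1/n$, $\alpha_{*,n}\le\nu_n^2$, $\theta_{0,n}\in\cB$ and solutions $[\eta_n,\theta_n]$ with
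\begin{equation}\label{contra}
|\theta_n(\tau/\nu_n^2)-P\theta_{0,n}|_H>\rho.
\end{equation}
We may assume that $\theta_{0,n}$ converges in $H$. Constants below do not depend on $n$.

\emph{Step 2: rescaling and bounds.} In the slow time $s=\nu_n^2t$, put
\[
y_n:=\theta_n,\qquad\zeta_n:=\eta_n/\nu_n,\qquad p_n(s):=p(\omega_ns/\nu_n^2),\qquad r_n:=\zeta_n-\phi p_n .
\]
On $Q_\tau$, the system becomes
\begin{gather}
\nu_n^2\partial_sr_n-\Delta r_n+q_nr_n+c_n(r_n+\phi p_n)=0,\qquad r_n(0)=0,\label{req}\\
\alpha_0\,\mu(\nu_n\zeta_n)\,\partial_sy_n=\dv J_n,\qquad J_n:=a_n\sigma_n+\nabla y_n.\label{yeq}
\end{gather}
Here $q_n\in[\gamma,\Lip(g)]$ is a difference quotient of $g$, and
\[
a_n:=\frac{\alpha_{*,n}+\beta(\nu_n\zeta_n)}{\nu_n^2},\qquad
c_n:=f_\eps(\nabla y_n)\int_0^1\beta''(\varsigma\nu_n\zeta_n)\,d\varsigma\ge0 .
\]
Testing \eqref{req} with $[r_n-M]^+$ and $-[-r_n-M]^+$ gives $|r_n|\le M$, and so $|\zeta_n|\le2M$. Consequently,
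\[
0\le a_n\le C,\qquad|\nabla a_n|\le C|\nabla\zeta_n|,\qquad c_n+|J_n|\le C(1+|\nabla y_n|).
\]
Testing \eqref{req} with $r_n$ gives
\begin{equation}\label{ren}
\|\nabla r_n\|^2+\gamma\|r_n\|^2\le-\int_{Q_\tau}c_n\phi\,p_nr_n\,dxds\le C(1+\|\nabla y_n\|).
\end{equation}

Put $\varpi_n:=1-1/\mu(\nu_n\zeta_n)$. Then $|\varpi_n|\le C\nu_n$ and $|\nabla\varpi_n|\le C\nu_n|\nabla\zeta_n|$. For $\psi\in L^2(0,\tau;V_0)\cap L^\infty(Q_\tau)$, the test function $(1-\varpi_n)\psi$ in \eqref{yeq} yields
\begin{gather}
\int_{Q_\tau}\bigl(\alpha_0\partial_sy_n\,\psi+J_n\cdot\nabla\psi\bigr)=R_n(\psi):=\int_{Q_\tau}J_n\cdot\nabla(\varpi_n\psi),\label{Req}\\
|R_n(\psi)|\le C\nu_n(1+\|\nabla y_n\|)\bigl(\|\nabla\psi\|+|\psi|_{L^\infty(Q_\tau)}\|\nabla\zeta_n\|\bigr).\label{Rest}
\end{gather}
The functions $y_n$ are uniformly bounded. Taking $\psi=y_n$ and using \eqref{ren}, we get
\[
\|\nabla y_n\|^2\le C+C\nu_n(1+\|\nabla y_n\|)^2 .
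\]
Hence $\|\nabla y_n\|$ is bounded for large $n$. It follows that $r_n$, $\zeta_n$ and $a_n$ are bounded in $L^2(0,\tau;V)$. By \eqref{req},
\begin{equation}\label{rt}
\nu_n^2\partial_sr_n\ \text{ is bounded in }L^2(0,\tau;V^*).
\end{equation}

Let $\hat y_n$ solve (W) with the weight $a_n$ and the datum $\theta_{0,n}$. By Lemma~\ref{lemW}, it is bounded in $L^2(0,\tau;V_0)\cap L^\infty(Q_\tau)$. Subtract its equation from \eqref{Req} and take $\psi=y_n-\hat y_n$. Monotonicity and \eqref{Rest} give
\begin{equation}\label{yhat}
\tfrac12|y_n(\tau)-\hat y_n(\tau)|_0^2+\|\nabla(y_n-\hat y_n)\|^2\le R_n(y_n-\hat y_n)\to0 .
\end{equation}

\emph{Step 3: compactness of the gradients.} The sequence $\hat y_n$ is bounded in $L^2(0,\tau;V_0)\cap W^{1,2}(0,\tau;V_0^*)$. By the Aubin--Lions lemma, a subsequence converges to some $\hat y$, weakly in this space and strongly in $L^2(Q_\tau)$. Put $z_n:=\hat y_n-\hat y$. Then $z_n(0)\to0$ in $H$. Choose a measurable $\hat\sigma\in\partial f_\eps(\nabla\hat y)$. Testing the equation of $\hat y_n$ with $z_n$ and using monotonicity, we find
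\[
\|\nabla z_n\|^2\le\tfrac12|z_n(0)|_0^2-\int_0^\tau\langle\partial_s\hat y,\alpha_0z_n\rangle\,ds-\int_{Q_\tau}\nabla\hat y\cdot\nabla z_n-\int_{Q_\tau}a_n\hat\sigma\cdot\nabla z_n .
\]
The first three terms on the right tend to zero. For any $\tilde\sigma\in[C_c^\infty(Q_\tau)]^N$, the last one is bounded in absolute value by
\[
C\|\hat\sigma-\tilde\sigma\|+\|\dv(a_n\tilde\sigma)\|\,\|z_n\|=C\|\hat\sigma-\tilde\sigma\|+o(1).
\]
Thus $\|\nabla z_n\|\to0$. Together with \eqref{yhat}, this shows that
\begin{equation}\label{cn}
c_n\to\beta''(0)f_\eps(\nabla\hat y)\quad\text{strongly in }L^2(Q_\tau).
\end{equation}

\emph{Step 4: averaging.} Since $p$ has mean zero, it has a bounded primitive $\tilde p$. For $\psi\in C_c^\infty(Q_\tau)$, integration by parts and \eqref{rt} give
\[
\int_{Q_\tau}p_nr_n\psi=-\frac1{\omega_n}\int_{Q_\tau}\tilde p(\omega_ns/\nu_n^2)\bigl(\nu_n^2\partial_sr_n\,\psi+\nu_n^2r_n\partial_s\psi\bigr)\to0 .
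\]
So $p_nr_n\to0$ weakly in $L^2(Q_\tau)$. By \eqref{cn} and the first inequality in \eqref{ren}, $\|r_n\|\to0$. Taylor's formula and the bound on $\zeta_n$ now give
\[
\bigl\|a_n-\alpha_{*,n}\nu_n^{-2}-\bar a\,p_n^2\bigr\|\to0 .
\]
Periodic averaging gives $\|\bar a(1-p_n^2)\|\to\|\bar a\|\,|1-p^2|_{L^2(0,1)}$. Since $\alpha_{*,n}\le\nu_n^2$, we conclude from \eqref{ch1} and \eqref{ch2} that $\limsup C_0\|a_n-a^\sharp\|\le3\rho/8$. By \eqref{yhat}, \eqref{stab} and \eqref{ch1},
\[
\limsup_{n\to\infty}|y_n(\tau)-P\theta_{0,n}|_H\le\tfrac38\rho+\tfrac14\rho<\rho .
\]
This contradicts \eqref{contra}.
\end{proof}

\begin{proof}[\bf Proof of Main Theorem \ref{mt2} (II-B)]
We have $g'\ge\gamma$ and $\eta\alpha'(\eta)\ge0$. Testing \eqref{S1} with $[\eta-\lambda/\gamma]^+$ and $-[-\eta-\lambda/\gamma]^+$ therefore gives $|\eta|\le\lambda/\gamma$, so $0\le\beta(\eta)\le C\lambda^2$. The case $\lambda=0$ shows that the weight for $\theta^\flat$ is $\alpha_*$. By \eqref{mon}, the difference $w:=\theta^u-\theta^\flat$ satisfies
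\[
\frac d{dt}|w|_0^2+\nu^2|w|_{V_0}^2\le\nu^{-2}|\beta(\eta)|_H^2\le C\lambda^4\nu^{-2},\qquad w(0)=0 .
\]
Poincar\'e's inequality yields $|w(t)|_0^2\le C\lambda^4\nu^{-4}$ for all $t$.
\end{proof}

\section{Proof of Main Theorem \ref{mt3}}

When the initial datum is known, a weight can be produced on the whole time interval.

\begin{lem}\label{lemReal}
Assume \emph{(A1)--(A4)}, and fix $[\eta_0,\theta_0]\in V\times V_0$ and $v\in\sH$. Let $y$ solve \emph{(W)} on $[0,T]$ with a simple weight $a\ge\alpha_*$ and $y(0)=\theta_0$. Then $y$ is a limit in $C([0,T];H)$ of orientations $\theta^u$ with $u\in C_c^\infty(Q)$.
\end{lem}

\begin{proof}
Write $a=\alpha(\eta^\sharp)$ with $\eta^\sharp$ simple. Functions of the form
\[
\bar\eta=\phi+\varphi(t)e^{t\Delta}\eta_0,\qquad\phi\in C_c^\infty(Q),\quad\varphi\in C_c^\infty([0,T)),\quad\varphi(0)=1,
\]
approximate $\eta^\sharp$ in $\sH$. By \eqref{stab}, the solutions $\bar\theta$ of (W) with the weights $\alpha(\bar\eta)$ approximate $y$ in $C([0,T];H)$. Fix such an $\bar\eta$, and put
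\[
\bar u:=\partial_t\bar\eta-\Delta\bar\eta+g(\bar\eta)+\alpha'(\bar\eta)f_\eps(\nabla\bar\theta)\in\sH .
\]
For $u\in\sH$, let $r:=\eta^u-\bar\eta$. Then $r(0)=0$. Since $\alpha'$ is bounded and nondecreasing,
\[
\frac d{dt}|r|_H^2\le C\bigl(|r|_H^2+|\theta^u-\bar\theta|_{V_0}^2+|u-\bar u|_H^2\bigr).
\]
By \eqref{stab}, $\int_0^t|\theta^u-\bar\theta|_{V_0}^2\le C\int_0^t|r|_H^2$. Gronwall's lemma and \eqref{stab} give $\sup_t|\theta^u-\bar\theta|_H\le C|u-\bar u|_\sH$. It remains to choose $u\in C_c^\infty(Q)$ close to $\bar u$.
\end{proof}

\begin{proof}[\bf Proof of Main Theorem \ref{mt3} (III-A)]
\emph{Step 1: necessity.} Every $\theta^u$ belongs to $\mathscr E(\theta_0,v)$, by \eqref{ent} and $\alpha\ge\alpha_*$. Let $\theta^{u_n}\to\theta$ in $\sH$. By \eqref{en}, the sequence is bounded in $L^\infty(0,T;H)\cap\sV_0$. For $F\in\fF$, put $\Psi(s):=\int_0^s\sqrt{F''}$. The dissipation density in \eqref{EI} equals $\alpha_*|\nabla F'(\theta)|+\nu^2|\nabla\Psi(\theta)|^2$. Since $F'(\theta^{u_n})\to F'(\theta)$ and $\Psi(\theta^{u_n})\to\Psi(\theta)$ weakly in $\sV_0$, this term is lower semicontinuous. The other terms converge by \eqref{Flip}. Hence $\theta\in\mathscr E(\theta_0,v)$.

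\emph{Step 2: discretization of the target.} Conversely, let $\theta\in\mathscr E(\theta_0,v)$, and set $\theta(0):=\theta_0$. Choose a measurable $\bar\sigma\in\partial f_0(\nabla\theta)$ and put
\[
\ell:=v+\dv(\alpha_*\bar\sigma+\nu^2\nabla\theta)\in L^2(0,T;V_0^*).
\]
Let $\mathcal T$ consist of $0$ and the Lebesgue points of $\theta:(0,T)\to V_0$. By \eqref{EI} and \eqref{Flip}, for all $s<t$ in $\mathcal T$ and all $F\in\fF$,
\begin{equation}\label{EIpt}
\int_\Omega F(\theta(t))\,dm_t\le\int_\Omega F(\theta(s))\,dm_s+\int_s^t\Bigl(\int_\Omega\partial_t\alpha_0F(\theta)\,dx+\langle\ell,F'(\theta)\rangle\Bigr)dt'.
\end{equation}
Fix $\rho\in(0,1)$, and choose $k\in C_c^\infty(Q)$ such that $d(t):=|\ell(t)-\alpha_0(t)k(t)|_{V_0^*}$ satisfies $|d|_{L^2(0,T)}\le\rho$.

For small $h>0$ and a shift $\varsigma\in(0,h)$, take the nodes $t_0:=0$ and $t_j:=\varsigma+(j-1)h$ for $1\le j\le J$, where $t_J$ is the last such point below $T$. Put $t_{J+1}:=T$. The mean over $\varsigma$ of $\sum_{j=1}^J\int_{t_j}^{t_{j+1}}|\theta(t)-\theta(t_j)|_{V_0}^2dt$ is at most
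\[
\sup_{0<r<h}\int_0^{T-r}|\theta(t+r)-\theta(t)|_{V_0}^2\,dt,
\]
which tends to zero with $h$. The contribution of $[0,t_1)$ also tends to zero, since $\theta_0\in V_0$. We can therefore choose the shifts so that $t_0,\dots,t_J\in\mathcal T$ and the function
\[
w(t):=\theta(t_j)+\int_{t_j}^tk\,dt'\qquad(t_j\le t<t_{j+1})
\]
satisfies
\begin{equation}\label{wconv}
w\to\theta\ \text{ in }\sV_0\quad\text{as }h\downarrow0 .
\end{equation}
Moreover, $w$ is bounded in $L^\infty(0,T;H)$.

Apply the chain rule to $\int F(w)\,dm_t$ on $(t_{j-1},t_j)$, and subtract the result from \eqref{EIpt}. Using \eqref{Flip} and $|F'(\theta)|_{V_0}\le|\theta|_{V_0}$, we obtain, for $1\le j\le J$ and all $F\in\fF$,
\begin{equation}\label{node}
\begin{gathered}
\int_\Omega F(w(t_j))\,dm_{t_j}\le\int_\Omega F(w(t_j-))\,dm_{t_j}+e_j,\\
e_j:=\int_{t_{j-1}}^{t_j}\bigl(d\,|\theta|_{V_0}+C_k|\theta-w|_H\bigr)dt .
\end{gathered}
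\end{equation}
The constant $C_k$ depends on $k$, but not on $F$ or $h$.

\emph{Step 3: a trajectory with jumps.} We construct $y$ with $y(0)=\theta_0$, which solves (W) with the weight $\alpha_*$ and the forcing $v$ between the nodes. At a node we put $y(t_j):=P_jy(t_j-)$, where $P_j\in\fM_{t_j}$ is chosen, by \eqref{node} and Key-Lemma~\ref{keyHLP}, so that
\begin{equation}\label{jump}
|(w-y)(t_j)|_{t_j}^2\le|(w-y)(t_j-)|_{t_j}^2+2e_j+\rho/J .
\end{equation}
Between the nodes,
\[
\alpha_0\partial_t(w-y)=(\alpha_0k-\ell)+\dv\bigl(\alpha_*(\bar\sigma-\sigma)+\nu^2\nabla(\theta-y)\bigr).
\]
Test with $w-y=(\theta-y)+(w-\theta)$. Since $(\bar\sigma-\sigma)\cdot\nabla(\theta-y)\ge0$ and $|\bar\sigma-\sigma|\le2$,
\begin{multline*}
\frac12\frac d{dt}|w-y|_t^2+\nu^2|\theta-y|_{V_0}^2\le C|w-y|_t^2+d\,\bigl(|\theta-y|_{V_0}+|w-\theta|_{V_0}\bigr)\\
+\bigl(2\alpha_*|\Omega|^{1/2}+\nu^2|\theta-y|_{V_0}\bigr)|w-\theta|_{V_0}.
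\end{multline*}
Young's inequality absorbs the terms containing $|\theta-y|_{V_0}$. By \eqref{jump} and Gronwall's lemma,
\[
\sup_t|w-y|_H^2\le C\Bigl(\rho+\sum_{j=1}^Je_j+\int_0^T\bigl(d^2+|w-\theta|_{V_0}+|w-\theta|_{V_0}^2\bigr)dt\Bigr),
\]
with $C$ independent of $\rho$, $k$ and $h$. By \eqref{wconv}, $\sum e_j\le\rho|\theta|_{\sV_0}+o(1)$ as $h\downarrow0$. We can thus fix $h$ so that $|y-\theta|_\sH^2\le C\rho$, with $C$ independent of $\rho$.

\emph{Step 4: removal of the jumps.} By Corollary~\ref{corP}, there are $\tau_n\downarrow0$ and simple weights $a_{j,n}$ on $I_{j,n}:=[t_j,t_j+\tau_n]$ such that
\[
S_{I_{j,n}}^{a_{j,n},0}\,y(t_j-)\to y(t_j)\qquad(1\le j\le J).
\]
By \eqref{stab}, this remains true when we add $\alpha_*$ to the weight and restore the forcing $v$. Extend the $a_{j,n}$ by zero, and let $y_n$ solve (W) on $[0,T]$ with the weight $\alpha_*+\sum_ja_{j,n}$, the forcing $v$ and the datum $\theta_0$. Induction on $j$ and \eqref{stab} show that $y_n(t)\to y(t-)$ in $H$ for every $t\in(0,T]$. By \eqref{en} and dominated convergence, $y_n\to y$ in $\sH$.

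By Lemma~\ref{lemReal}, $y$ lies in the closure of $\{\theta^u\mid u\in C_c^\infty(Q)\}$. Since $\rho$ is arbitrary, so does $\theta$.
\end{proof}

\begin{proof}[\bf Proof of Main Theorem \ref{mt3} (III-B)]
Every controlled orientation belongs to $\mathscr E(\theta_0,M_vv)$, so $j_\kappa$ is at least the stated infimum. Conversely, fix $v\in\sH$ and $\theta\in\mathscr E(\theta_0,M_vv)$. Each $u\in C_c^\infty(Q)$ is admissible for small $\kappa$, whence $\limsup_{\kappa\downarrow0}j_\kappa\le\mathcal J(\theta^u,v)$. By (III-A), we may let $\theta^u\to\theta$ in $\sH$.
\end{proof}

\section{Proof of Main Theorem \ref{mt4}}

Let $\cK\subset H$ be the closed convex cone of nonnegative, radially nonincreasing functions. We use two classical facts \cite{Kes}: the map $w\mapsto w^\star$ is nonexpansive in $H$; and for $w\in V_0$ one has $w^\star\in V_0$ with
\begin{equation}\label{PS}
\int_\Omega|\nabla w^\star|^q\,dx\le\int_\Omega|\nabla w|^q\,dx,\qquad q=1,2.
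\end{equation}

The function $\Theta$ is the gradient flow in $H$ of the convex functional
$\mathcal F(w):=\int_\Omega(\alpha_*|\nabla w|+\frac{\nu^2}2|\nabla w|^2)\,dx$ with domain $V_0$. Since $\theta_0^\star\in V_0$, it belongs to $W^{1,2}(0,T;H)$ \cite{Bre}. If $z\in\cK$ and $h>0$, rearrangement does not increase $\mathcal F(w)+|w-z|_H^2/(2h)$, so the unique minimizer lies in $\cK$. The exponential formula for the flow gives $\Theta(t)\in\cK$ for all $t$.

We also need a consequence of the classical description of the monotone projection by concave majorants.

\begin{lem}\label{lemProj}
Let $z\in V_0$ be radial and $b:=\proj_\cK z$. Then $b\in V_0$, and $\nabla b=\chi_A\nabla z$ for a measurable set $A$.
\end{lem}

\begin{proof}
Regard radial functions as functions of the volume $s\in(0,|\Omega|]$ of the concentric ball. Then $z$ is continuous and $z(|\Omega|)=0$. Put $Z(s):=\int_0^sz$, let $\widehat Z$ be its least concave nondecreasing majorant on $[0,|\Omega|]$, and set $\hat b:=\widehat Z'$. We have $\widehat Z(0)=0$.

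At each contact point $s>0$ we have $\hat b(s)=z(s)$; at $s=|\Omega|$ this follows from $0\le\widehat Z'\le Z'=0$. On each component of $\{\widehat Z>Z\}$, the function $\hat b$ is constant, and the constant is zero if the component contains $|\Omega|$. Thus $\hat b$ arises by replacing $z$, on countably many disjoint intervals, by its common value at the nonzero endpoints. Making finitely many replacements and passing to the limit shows that $\hat b\in V_0$ and $\nabla\hat b=\chi_A\nabla z$, where $A$ is the contact set.

Clearly $\hat b\in\cK$. Since $Z\le\widehat Z$, we have $(z-\hat b,w)_H\le0$ for the characteristic function $w$ of any concentric ball, and hence for all $w\in\cK$. On each of the intervals above, either $z-\hat b$ has integral zero or $\hat b=0$. So $(z-\hat b,\hat b)_H=0$, and $\hat b=b$.
\end{proof}

\begin{proof}[\bf Proof of Main Theorem \ref{mt4}]
\emph{Necessity.} Let $\theta=\theta^u$. By Lemma~\ref{lemW}, $\theta\ge0$. Since rearrangement is nonexpansive, $\theta^\star\in W^{1,2}(0,T;H)$. Put $b:=\proj_\cK(\theta^\star-\Theta)$. The functional $z\mapsto\frac12|\proj_\cK z|_H^2$ has the Lipschitz gradient $\proj_\cK z$, so
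\begin{equation}\label{bder}
\frac12\frac d{dt}|b|_H^2=(\partial_t\theta^\star-\partial_t\Theta,b)_H\quad\text{a.e.},\qquad b(0)=0 .
\end{equation}

Fix a time at which $\theta,\theta^\star,\Theta$ belong to $V_0$ and are differentiable in $H$, and at which the equations hold. By Lemma~\ref{lemProj} and $\Theta\in\cK$, the radial derivatives satisfy $\partial_r\theta^\star\le\partial_rb\le0$. Both $b$ and $\theta^\star$ vanish on $\Gamma$. Hence $b=B(\theta^\star)$ for a nondecreasing $1$-Lipschitz function $B$ with $B(0)=0$. Put $F(s):=\int_0^sB$ and $\Psi(s):=\int_0^s\sqrt{B'}$.

The identity $\int F(\theta^\star)\,dx=\int F(\theta)\,dx$ holds at all times. Differentiate it at the fixed time, test \eqref{S2} with $B(\theta)$, and apply \eqref{PS} to $B(\theta)$ and $\Psi(\theta)$. This gives
\begin{align*}
(\partial_t\theta^\star,b)_H=(\partial_t\theta,B(\theta))_H
&\le-\int_\Omega\bigl(\alpha_*|\nabla B(\theta)|+\nu^2|\nabla\Psi(\theta)|^2\bigr)dx\\
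&\le-\int_\Omega\bigl(\alpha_*|\nabla b|+\nu^2\nabla\theta^\star\cdot\nabla b\bigr)dx .
\end{align*}
The equation for $\Theta$ and \eqref{sig} give
\[
-(\partial_t\Theta,b)_H\le\int_\Omega\bigl(\alpha_*|\nabla b|+\nu^2\nabla\Theta\cdot\nabla b\bigr)dx .
\]
By Lemma~\ref{lemProj}, the right side of \eqref{bder} is therefore at most $-\nu^2|b|_{V_0}^2$. Thus $b\equiv0$, which means that $(\theta^\star-\Theta,w)_H\le0$ for all $w\in\cK$.

For $k\ge0$, apply this at time $T$ to the characteristic function of $A_k:=\{\theta^\star(T)>k\}$:
\[
\int_\Omega[\theta(T)-k]^+dx=\int_{A_k}(\theta^\star(T)-k)\,dx\le\int_\Omega[\Theta(T)-k]^+dx .
\]
Since $\theta(T)\ge0$, (Fact 1) gives $\theta(T)\prec_0\Theta(T)$. This relation is preserved under limits in $H$.

\emph{Sufficiency.} Let $\theta_1\prec_0\Theta(T)$ and $\rho>0$. Since also $\theta_0^\star\prec_0\theta_0$, Key-Lemma~\ref{keyHLP} provides $P_1,P_2\in\fM_0$ with
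\[
|P_1\theta_0-\theta_0^\star|_H\le\rho,\qquad|P_2\Theta(T)-\theta_1|_H\le\rho .
\]
For small $\tau$, Corollary~\ref{corP} gives simple weights $a_1,a_2$ on $[0,\tau]$ which approximate, to within $\rho$, the operator $P_1$ at $\theta_0$ and the operator $P_2$ at $\Theta(T)$. Here (W) is invariant under time translation. Use the weight $\alpha_*+a_1$ on $[0,\tau]$, the weight $\alpha_*$ on $[\tau,T-\tau]$, and the translate of $\alpha_*+a_2$ on $[T-\tau,T]$. By \eqref{stab}, the solution starting from $\theta_0$ satisfies
\[
|y(T)-\theta_1|_H\le C\bigl(\rho+\sqrt\tau+|\Theta(T-2\tau)-\Theta(T)|_H\bigr),
\]
with $C$ independent of $\rho$ and $\tau$. Let $\tau\downarrow0$ and then $\rho\downarrow0$. By Lemma~\ref{lemReal}, $\theta_1$ lies in the closure of $\{\theta^u(T)\mid u\in\sH\}$.
\end{proof}

\end{document}
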